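\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Pc}{\hat P^{\mathrm{cal}}_H}
\newcommand{\Ps}{\hat P^{\mathrm{sw}}_H}
\allowdisplaybreaks

\title{How much can synthetic paths help? Efficient and exact generation for unknown Markovian stochastic differential equations}
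\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generators trained on sample paths of an unknown Markovian stochastic differential equation (SDE) have been reported to improve trading policies but not parameter estimates. This paper determines how much they can help. For a payoff $F=E[F]+\int Z_t\cdot\dd W_t$, the average over $H$ real paths has variance $H^{-1}E\int|Z_t|^2\dd t$, and no generator does asymptotically better than $H^{-1}E\int|E[Z_t|X_t]|^2\dd t$. We construct a single generator that attains this bound for all square-integrable payoffs. It does so in every dimension, for uniformly elliptic coefficients that are merely measurable, and with an observation step that tends to zero arbitrarily slowly. In dimension one, swapping paths where they meet attains the bound and produces new paths whose law is exactly that of the SDE. In higher dimensions we prove that this is impossible. Finally, we derive the limiting regret of policies trained on synthetic paths. In a mean--variance problem it is smaller than with real paths by a factor that is exponential in the horizon.
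\end{abstract}

\section{Introduction}

Stochastic differential equations (SDEs) are the standard model for asset prices and many other time series. Often the coefficients are unknown and only $H$ sample paths are available. \citet{gao} train conditional diffusion models on such data and generate further paths one increment at a time. They bound the Kullback--Leibler error of the generated law in terms of an assumed score error. Their experiments lead to a broader conclusion: synthetic paths do not improve estimates of the model parameters, yet they do improve portfolio policies learned by reinforcement learning.

This conclusion calls for an explanation, because a generator only processes the data it was given. An error bound of the usual kind cannot supply one. It says that synthetic paths are not much worse than fresh real paths, whereas the question is whether they are better than the training paths already in hand. Our explanation is that a generator can use the Markov property, while an average over the training paths ignores it. We quantify this gain exactly, making the following contributions:
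\begin{itemize}
\item First, we show that the full gain is attainable with no smoothness and in any dimension. Write a payoff as $F=E[F]+\int_0^TZ_t\cdot\dd W_t$. Standard efficiency theory shows that no generator can estimate $E[F]$ with asymptotic variance below $V(F)/H$, where
\[
V(F)=E\int_0^T\big|E[Z_t|X_t]\big|^2\dd t\ \le\ E\int_0^T|Z_t|^2\dd t=\Var(F).
\]
Our main result, Theorem~\ref{thm:main}, gives one generator that attains $V(F)$ for every square-integrable $F$. The coefficients may be merely measurable, and the observation step may tend to zero at any speed.

\item Second, we show that in dimension one the gain comes with no bias at all. Exchanging training paths at their meeting times produces new paths that have exactly the unknown law. The variance of this generator, multiplied by $H$, decreases monotonically to $V(F)$ (Theorem~\ref{thm:one}).

\item Third, we prove that exact generation of new paths is possible only in dimension one (Theorem~\ref{thm:two}). In higher dimensions, every generator has a smooth SDE for which each output is either a training path or not a solution path. Moreover, an unbiased generator can never reduce variance there.

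\item Finally, we derive the limiting regret of a policy trained on any mixture of real and synthetic paths (Theorem~\ref{thm:dec}). The gain is zero for additive functionals of the path, which include drift likelihood scores, and strictly positive for all other functionals. In a mean--variance portfolio problem, synthetic paths replace a regret constant that is exponential in the horizon by a bounded one.
\end{itemize}

This paper relates to several lines of work. On synthetic time series, \citet{cao} prove total variation rates for sequential diffusion models and also report gains in portfolio selection. \citet{cetingoz} stress that synthetic data inherit the error of the training sample. \citet{huang} attribute the benefit of augmentation to a trade of variance for bias, and leave a quantitative theory of the resulting error floor to future work. For SDEs, we identify the best possible floor and show that bias is needed to reach it exactly when $d\ge2$. \citet{bi} study the bias that novelty forces on a generator in an unstructured cell model, and we use their notion of an unbiased generator.

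That the Markov property improves on sample averages is well known. For finite state spaces, see \citet{grune} and \citet{cheikhi}. For one stationary chain in discrete time, \citet{greenwood} and \citet{schick} study efficient estimation of a function of a few successive states. The closest result to Theorem~\ref{thm:main} is that of \citet{kallus}. They derive the efficiency bound for policy evaluation in Markov decision processes and show that it can be exponentially smaller than the non-Markov bound. They attain it when certain conditional expectations and density ratios can be estimated at fourth-root rates. Such rates require smoothness that grows with the dimension. For generic conditional expectations, a requirement of this kind cannot be removed \citep{robins}; see also \citet{shah}. We show that for diffusions it is unnecessary. The reason is that a small amount of parabolic smoothing, used many times, yields a nearly parametric rate for the only quantity that matters.

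Several tools come from earlier work. We use calibration weights \citep{deville} and the product form of the bias in doubly robust estimation \citep{cherno}. Our repeated regression of residuals is in the spirit of twicing \citep{newey}. Exchanging one-dimensional paths at a meeting time goes back to \citet{karlin} and \citet{harris}, and \citet{bladt} use it to simulate bridges of a known diffusion. Approximate stitching of trajectories is used in offline reinforcement learning \citep{hepburn}. The variance recursion behind Theorem~\ref{thm:one} follows the approach of \citet{hoeffding} and \citet{portnoy}.

Section~\ref{sec:form} sets up the problem and defines the two generators. Section~\ref{sec:error} states the error analysis, Section~\ref{sec:app} applies it to portfolio selection, and Section~\ref{sec:concl} concludes. All proofs are in the appendices.

\section{Problem Formulation and Methodology}\label{sec:form}

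\textbf{Notation}. Let $X$ be the coordinate process on $\Omega=C([0,T];\mR^d)$. The past and future at time $t$ are $\cF_t=\sigma(X_u:u\le t)$ and $\cG_t=\sigma(X_u:u\ge t)$, and measurability is understood up to null sets. For a measure $Q$ we write $QF=\int F\,\dd Q$. The symbols $E$ and $\|\cdot\|_p$ refer to one path with the target law $P$, while $\mE$ is the expectation over the training data. The space of centered square-integrable functionals is $L^2_0(P)$.

\subsection{Problem Formulation}

The target law $P$ is that of the solution to
\begin{equation}\label{eq:sde}
\dd X_t=\mu(t,X_t)\dd t+\sigma(t,X_t)\dd W_t,\qquad X_0=x_0,\quad t\in[0,T].
\end{equation}
Only the law matters, so we take $\sigma$ to be a symmetric positive definite $d\times d$ matrix.

\begin{assumption}\label{ass:sde}
The coefficients are Borel, and for some $\Lambda\ge1$,
\[
\Lambda^{-1}I\le\sigma^2(t,x)\le\Lambda I,\qquad |\mu(t,x)|\le\Lambda(1+|x|).
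\]
From every initial time and state, \eqref{eq:sde} has a weak solution that is unique in law.
\end{assumption}

Let $\cP_\Lambda$ be the set of such laws, and let $\cP=\bigcup_\Lambda\cP_\Lambda$. The last condition is automatic if $d=1$, or if $\sigma$ is continuous in $x$ uniformly in $t$ \citep{sv}. Ornstein--Uhlenbeck processes are covered, and so are nondegenerate geometric Brownian motions with bounded time-dependent coefficients, after taking logarithms.

The data are independent paths $X^1,\dots,X^H$ with law $P$, and $P_H$ is their empirical measure. They are observed on a uniform grid of $[0,T]$ with step $\Delta_H$, where $\Delta_H=0$ means continuous observation. A \emph{generator} is a rule, possibly randomized but not depending on $P$, that maps the observations to a probability measure $\hat Q_H$ on paths. Averaging a functional $F$ over arbitrarily many synthetic paths returns $\hat Q_HF$. We therefore compare the error $\hat Q_HF-PF$ with $P_HF-PF$. A generator is \emph{exact} for $P$ if $\mE\hat Q_H=P$. This means that a generated path has law $P$ once the randomness of the training data is included.

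\subsection{Review of Elliptic Diffusions}

We use three standard consequences of Assumption~\ref{ass:sde}. In this subsection, $C>0$ and $\alpha\in(0,1)$ depend only on $d,T,x_0,\Lambda$.

First, $X$ is strong Markov \citep{sv}, and the Brownian motion $W=\int\sigma^{-1}(\dd X-\mu\,\dd t)$ has the representation property \citep[Theorem III.4.29]{js}. Thus each $F\in L^2(P)$ can be written as
\begin{equation}\label{eq:rep}
F=PF+\int_0^TZ_t\cdot\dd W_t
\end{equation}
with $Z$ predictable. Second, Gronwall's lemma and the exponential martingale inequality give
\begin{equation}\label{eq:tail}
P\Big(\sup_{t\le T}|X_t|\ge R\Big)\le Ce^{-R^2/C}.
\end{equation}
Third, the transition operators $P_{s,t}$ satisfy the H\"older estimate of \citet{ks79,ks81}. For bounded Borel $v$, $s<t$, $R\ge1$ and $|x|,|x'|\le R$,
\begin{equation}\label{eq:ks}
|P_{s,t}v(x)-P_{s,t}v(x')|\le C\|v\|_\infty\bigg(\frac{|x-x'|}{\min\{\sqrt{t-s},\,1/R\}}\bigg)^{\alpha}.
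\end{equation}
This is their interior estimate in a parabolic cylinder of radius $\min\{\sqrt{t-s},1/R\}$. In such a cylinder the rescaled drift is at most $3\Lambda$.

\subsection{Generation by Calibrated Resampling}\label{sec:cal}

The Markov property says that the past and the future are uncorrelated once each is centered given the present. Our first generator resamples the training paths with weights that enforce many such identities.

Fix an enumeration $(s_j,t_j,f_j,g_j)_{j\ge1}$ of the following quadruples. The times $0<s_j<t_j<T$ are rational. The function $f_j$ is the sine or cosine of a finite sum $\sum_lu_l\cdot X_{q_l}$, with rational vectors $u_l$ and rational times $q_l\le s_j$. The function $g_j$ has the same form with times $q_l\ge t_j$. Put
\begin{equation}\label{eq:cj}
\tilde f_j=f_j-E[f_j|X_{s_j}],\qquad \tilde g_j=g_j-E[g_j|X_{t_j}],\qquad c_j=\tilde f_j\tilde g_j .
\end{equation}
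Each $c_j$ has mean zero, but the conditional expectations are unknown. Algorithm~\ref{alg:cal} replaces each of them by a \emph{sweep}, that is, a sequence of coarse regressions at successive times in the gap $(s_j,t_j)$. Its parameters are
\[
m=\Big\lfloor\min\big\{\sqrt{\log H},\ \sqrt{T/(6\Delta_H)}\big\}\Big\rfloor,\qquad n_0=\Big\lfloor\frac{H}{m\log H}\Big\rfloor,\qquad n=H-2mn_0 .
\]
If one of these is not positive, the output is $P_H$. Divide $K=[-\log H,\log H)^d$ into $\lceil H^{1/(d\sqrt m)}\rceil^d$ equal cubes. These cubes and $K^c$ are the \emph{cells}.

\begin{algorithm}[H]
\caption{Calibrated resampling}\label{alg:cal}
\begin{enumerate}
\item Set aside $2m$ pilot blocks of $n_0$ paths each. Call the other $n$ paths the main sample.
\item For each $j\le m$ with $t_j-s_j\ge T/m$, do the following.
\begin{enumerate}
\item Round the times in $f_j$ down to the grid and those in $g_j$ up. For $1\le k\le2m$, let $r_k$ be $s_j+k(t_j-s_j)/(2m+1)$ rounded down to the grid.
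\item For a functional $h$, define $\hat\sE_kh(X)$ as the average of $h$ over those paths of block $k$ that lie in the same cell as $X$ at time $r_k$. An empty average is $0$.
\item Set $\hat c_j=\hat f_j\hat g_j$, where
\[
\hat f_j=(I-\hat\sE_m)\cdots(I-\hat\sE_1)f_j,\qquad \hat g_j=(I-\hat\sE_{m+1})\cdots(I-\hat\sE_{2m})g_j .
\]
\end{enumerate}
\item Let $\hat c$ be the vector of the $\hat c_j$. Let $\bar c$ and $\hat\Sigma$ be the main-sample averages of $\hat c$ and $\hat c\hat c^\top$. Set $\hat\lambda=(\hat\Sigma+I/m)^{-1}\bar c$ if $|\bar c|\le\omega:=m^{-2}4^{-m-1}$, and $\hat\lambda=0$ otherwise.
\item Return the measure $\Pc$ that gives mass $\big[1-\hat\lambda^\top(\hat c(X^i)-\bar c)\big]/n$ to each path $X^i$ of the main sample.
\end{enumerate}
\end{algorithm}

Since $|\hat c_j|\le4^m$, the masses lie between $1/(2n)$ and $3/(2n)$. They sum to one and depend only on the observed states. The algorithm does not use $\Lambda$.

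\subsection{Generation by Swapping}

Our second generator is for $d=1$ and continuous observation. For $i<j$ and rational $q\in[0,T)$, let $\tau$ be the first time $t\ge q$ at which $X^i_t=X^j_t$. The \emph{swap} $\Gamma^q_{ij}$ exchanges paths $i$ and $j$ after $\tau$, and does nothing if they do not meet. All paths start at $x_0$, so $\Gamma^0_{ij}$ is a transposition.

\begin{algorithm}[H]
\caption{Swapping}\label{alg:sw}
\begin{enumerate}
\item Fix a distribution that gives positive mass to every triple $(i,j,q)$. Starting from the training set, repeatedly draw an independent triple and apply its swap.
\item Let $\nu_k$ be the law, given the training set, of the data set after a number of swaps that is uniform on $\{0,\dots,k-1\}$.
\item Let $\nu$ be the weak limit of $\nu_k$, or the point mass at the training set if the limit does not exist. Return the law $\Ps$ of the first path under $\nu$.
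\end{enumerate}
\end{algorithm}

\section{Error Analysis}\label{sec:error}

We first identify the part of the sampling error that no generator can remove. We then show that both generators remove all the rest.

\subsection{Decomposition of the Error}

Let $\cA\subset L_0^2(P)$ be the closed subspace of integrals $\int_0^T\gamma(t,X_t)\cdot\dd W_t$ with $E\int_0^T|\gamma(t,X_t)|^2\dd t<\infty$. By It\^o's isometry, the orthogonal projection of \eqref{eq:rep} on $\cA$ is
\[
\Pi F=\int_0^TE[Z_t|X_t]\cdot\dd W_t,\qquad\text{and}\qquad \|\Pi F\|_2^2=V(F).
\]
Write $\Pi^\perp F=F-PF-\Pi F$. Call $F\in L^2(P)$ \emph{additive} if, for every $t$, it is the sum of an element of $L^2(\cF_t)$ and an element of $L^2(\cG_t)$.

\begin{proposition}\label{prop:dec}
Suppose that Assumption~\ref{ass:sde} holds.
\begin{enumerate}
\item[(a)] Let $f\in L^\infty(\cF_r)$ and $g\in L^2(\cG_r)$ satisfy $E[f|X_r]=E[g|X_r]=0$. Then $fg$ has mean zero and is orthogonal to $\cA$.
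\item[(b)] The closed span of the $c_j$ in \eqref{eq:cj} is the orthogonal complement of $\cA$ in $L^2_0(P)$.
\item[(c)] $V(F)=\Var(F)$ if and only if $F$ is additive.
\end{enumerate}
\end{proposition}

For $\gamma\in C_c^\infty([0,T]\times\mR^d;\mR^d)$, let $P^\gamma$ be the law with drift $\mu+\sigma\gamma$ and the same $\sigma$. The next bound is a direct application of classical theory. It holds even if $\sigma$ is known and the paths are observed continuously.

\begin{proposition}\label{prop:low}
Let $P\in\cP$, $F\in L^2(P)$ and $b>0$. Every sequence of possibly randomized estimators $\hat\psi_H$, and in particular every $\hat Q_HF$, satisfies
\[
\sup_{D}\liminf_{H\to\infty}\max_{\gamma\in D}\ \mE_{P^{\gamma/\sqrt H}}\min\Big\{H\big(\hat\psi_H-P^{\gamma/\sqrt H}F\big)^2,\ b\Big\}\ \ge\ \mE\min\{V(F)\chi_1^2,\ b\},
\]
where $D$ ranges over finite sets of perturbations. Equality holds if $\hat\psi_H=PF+P_H\Pi F+o_P(H^{-1/2})$.
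\end{proposition}

\subsection{Efficient Generation in Every Dimension}

The following theorem is the main result of the paper.

\begin{theorem}\label{thm:main}
Let $d\ge1$, and let $\Delta_H\to0$ at any speed.
\begin{enumerate}
\item[(a)] For every $P\in\cP$ and every sequence $F_H\to F$ in $L^2(P)$,
\[
\mE\bigg|\sqrt H\big(\Pc F_H-PF_H\big)-\frac1{\sqrt H}\sum_{i=1}^H\Pi F(X^i)\bigg|\to0 .
\]
In particular, $\sqrt H(\Pc F_H-PF_H)$ converges in law to $\mathcal N(0,V(F))$.
\item[(b)] Uniformly over $P\in\cP_\Lambda$ and $F\in L^2(P)$,
\[
\big|\mE\Pc F-PF\big|\le H^{-1+o(1)}\sqrt{\Var(F)} .
\]
\end{enumerate}
\end{theorem}

With discrete data, $F_H$ is typically the grid version of a payoff $F$, such as terminal wealth under rebalancing at the observation times. The generator is built without reference to the payoff.

We briefly explain why the dimension does not matter. The bias of a control variate $\hat c_j$ is a product of two regression errors, and it must be $o(H^{-1/2})$. Under Assumption~\ref{ass:sde}, there is no reason for either error to be $o(H^{-1/4})$. However, we do not need to estimate $\tilde g_j$ accurately. We only need to come close to \emph{some} conditionally centered variable.

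By \eqref{eq:ks}, one step back in time makes a conditional mean nearly constant on cells. Subtracting cell averages then shrinks it by a factor $\kappa\ll1$. After $m$ steps, the conditional mean of the residual is of order $\kappa^m$, which is smaller than every power of $H$. Yet only $H^{o(1)}$ cell averages have been estimated. Thus $\hat g_j$ is within $H^{-1/2+o(1)}$ of an exactly centered variable, and by duality so is $\hat f_j$.

\begin{remark}
The gain can be transferred to other generators for a given list of payoffs. Let $F$ be a bounded vector with nonsingular covariance. Let $\hat Q_H$ be a generator, such as a conditional diffusion model, that is consistent for the mean and covariance of $F$. Reweight $\hat Q_H$ by the density $1+\lambda^\top(F-\hat Q_HF)$, where $\lambda=\Cov_{\hat Q_H}(F)^{-1}(\Pc F-\hat Q_HF)$. Since $\lambda\to0$ in probability, the density is positive with probability tending to one. The reweighted mean of $F$ equals $\Pc F$, so it is efficient.
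\end{remark}

\subsection{Exact Generation of New Paths}

Calibrated resampling returns training paths and is slightly biased. In dimension one, both features can be avoided.

\begin{theorem}\label{thm:one}
Let $d=1$, $\Delta_H=0$, $P\in\cP$ and $F\in L^2(P)$.
\begin{enumerate}
\item[(a)] The limit in Algorithm~\ref{alg:sw} exists almost surely. A data set drawn from $\nu$, or from any $\nu_k$, consists of $H$ independent paths with law $P$. In particular, $\Ps$ is exact. If $H\ge2$, then almost surely $\Ps$ gives zero mass to the training paths.
\item[(b)] There is a $\sigma$-field $\cI_H$, not depending on $F$, such that $\Ps F=\mE[P_HF|\cI_H]$. Hence the expected value of any convex function of the errors is no larger for $\Ps$ than for $P_H$.
\item[(c)] The sequence $H\Var(\Ps F)$ is nonincreasing and converges to $V(F)$. Moreover,
\[
H\,\mE\big(\Ps F-PF-P_H\Pi F\big)^2\to0 .
\]
\item[(d)] If $F$ is additive, then $\Ps F=P_HF$ almost surely. Otherwise $\Var(\Ps F)<\Var(P_HF)$ for every $H\ge2$.
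\end{enumerate}
\end{theorem}

In higher dimensions independent paths need not meet, and no other device can take the place of swapping.

\begin{theorem}\label{thm:two}
Let $d\ge2$, and let $(\hat Q_H)_{H\ge1}$ be any generator based on continuous observation.
\begin{enumerate}
\item[(a)] There are a law $P$ with $\mu=0$ and smooth scalar $\sigma\in[1,2]$, and a Borel set $\mathcal S$ with $P(\mathcal S)=1$, such that for every $H$,
\[
\hat Q_H\big(\mathcal S\setminus\{X^1,\dots,X^H\}\big)=0\quad\text{almost surely.}
\]
\item[(b)] Suppose that $\hat Q_H$ is exact for every $P$ with $\sigma=I$ and with $\mu$ smooth, bounded and Lipschitz. Then, for every such $P$, the measure $\hat Q_H$ is almost surely carried by the training paths, and $\Var(\hat Q_HF)\ge\Var(F)/H$ for all $F\in L^2(P)$.
\end{enumerate}
\end{theorem}

Thus neither feature of Algorithm~\ref{alg:cal} can be removed in the generality of Theorem~\ref{thm:main}. By (a), applied to $F=1_{\mathcal S}$, a generator that is consistent for all bounded functionals must, for some smooth SDE, copy with probability tending to one. By (b), any reduction of variance requires bias. These statements do not rule out approximate generation in a weaker metric or on a fixed grid.

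\section{Application to Mean--Variance Portfolio Selection}\label{sec:app}

\subsection{Regret of Policies Trained on Synthetic Paths}

Let $\ell_\theta(X)$ be the loss of a policy $\theta$ along a path, which we assume can be computed from the observations. Let $L(\theta)=P\ell_\theta$.

\begin{assumption}\label{ass:loss}
The parameter set $\Theta\subset\mR^k$ is compact. The loss is twice continuously differentiable in $\theta$. The loss and its first two derivatives are bounded on $\Theta$ by a function in $L^2(P)$. The function $L$ has a unique minimizer $\theta^*$, which is interior, and $J=\nabla^2L(\theta^*)$ is positive definite.
\end{assumption}

Let $\hat P_H$ be $\Pc$ with $\Delta_H\to0$, or $\Ps$ in the setting of Theorem~\ref{thm:one}. For $p\in[0,1]$, let $\hat\theta_p$ be a measurable minimizer of the loss under $(1-p)P_H+p\hat P_H$. This is the objective when each training episode uses the $H$ real paths and $H_s$ fresh synthetic paths, with $p=H_s/(H+H_s)$. Put $G=\nabla\ell_{\theta^*}$, $\Sigma_{\rm real}=\Cov(G)$ and $\Sigma_{\rm syn}=\Cov(\Pi G)\le\Sigma_{\rm real}$.

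\begin{theorem}\label{thm:dec}
Under Assumptions~\ref{ass:sde} and~\ref{ass:loss}, $H\big(L(\hat\theta_p)-L(\theta^*)\big)$ converges in law to $\frac12\zeta^\top J^{-1}\zeta$, where
\[
\zeta\sim\mathcal N\big(0,\ \Sigma_{\rm syn}+(1-p)^2(\Sigma_{\rm real}-\Sigma_{\rm syn})\big).
\]
Among all learning rules, $\hat\theta_1$ is locally asymptotically minimax for $\theta^*$ in the sense of Proposition~\ref{prop:low}, with the squared error replaced by $\frac12(\hat\theta-\theta^*)^\top J(\hat\theta-\theta^*)$.
\end{theorem}

Two consequences parallel the findings of \citet{gao}. First, the negative log-likelihood of a drift model has the form $\int a_\theta(t,X_t)\cdot\dd X_t+\int b_\theta(t,X_t)\dd t$. Its gradient is additive, whether or not the model is correct, so synthetic paths bring no gain. Losses based on compounded wealth are in general not additive. Second, the gain saturates quickly. Taking $H_s=H$ removes $75\%$ of the removable mean of the limiting regret, and taking $H_s=9H$ removes $99\%$.

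\subsection{An Exponential Gain}

Consider a risky asset whose discounted return is $\dd X_t=\rho e(t)\dd t+\dd W_t$. Here $\rho$ is unknown and $e(t)\in\{-1,1\}$ is a deterministic, piecewise constant seasonal pattern. Holding the amount $a_t$ gives discounted wealth $\dd Y_t=a_t\dd X_t$. For a fixed Lagrange multiplier $w\ne Y_0$, the mean--variance problem is to minimize $E(Y_T-w)^2$, and its solution is $a_t=-\rho e(t)(Y_t-w)$ \citep{zhouli}. We learn $\theta$ in the policy $a_t=-\theta e(t)(Y_t-w)$, over a compact interval containing $\rho$ in its interior. After division by $(Y_0-w)^2$, the loss is
\[
\ell_\theta=\exp\Big(-2\theta\int_0^Te(t)\dd X_t-\theta^2T\Big).
\]

\begin{proposition}\label{prop:mv}
Let $\bar e_t=\int_0^te(u)\dd u$ and $\varphi(z)=(1+3z+z^2)\exp(z)$. Then $H\big(L(\hat\theta_p)/L(\rho)-1\big)$ converges in law to $\big[v_{\rm syn}+(1-p)^2(v_{\rm real}-v_{\rm syn})\big]\chi^2_1$, where
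\[
v_{\rm real}=(1+4\rho^2T)\exp(4\rho^2T),\qquad v_{\rm syn}=\frac1T\int_0^T\varphi\big(4\rho^2\bar e_t^{\,2}/t\big)\dd t .
\]
If $e(t)=(-1)^{\lfloor t\rfloor}$, then $v_{\rm syn}\le\varphi(4\rho^2)$ for all $T$, and $v_{\rm syn}\to1$ as $T\to\infty$.
\end{proposition}

For this alternating pattern with $\rho=1/2$ and $T=10$, the constant exceeds $2\times10^5$ with real paths and is below $14$ with synthetic paths. The limit $1$ is the constant obtained by plugging in the maximum likelihood estimate of $\rho$ in the correct parametric model. The generators reach it, for long horizons, using only the Markov structure. If instead $e\equiv1$, the loss is a function of $X_T$ and there is no gain within this policy class.

\section{Conclusions}\label{sec:concl}

For uniformly elliptic Markovian SDEs, the first-order value of synthetic paths is $\Var(F)-V(F)$. This value can be realized for all payoffs at once, in every dimension, without smoothness of the coefficients. It can be realized by new and exact solution paths only in dimension one.

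Our efficiency results are asymptotic in $H$. The parameters of Algorithm~\ref{alg:cal} were chosen for the proof, and the limit may be approached slowly. We have not bounded the number of swaps needed to approach $\Ps$. We have also not analyzed the neural score training or the $q$-learning algorithm used by \citet{gao}, so Theorem~\ref{thm:dec} gives a mechanism for gains of the kind they observe and does not predict their numbers. It remains to determine how close such networks come to $V(F)$, and to treat a fixed observation step and degenerate noise.

\appendix

\section{Proofs of Propositions~\ref{prop:dec} and~\ref{prop:low}}

\begin{proof}[Proof of Proposition~\ref{prop:dec}]
(a) The Markov property gives $E[f|\cG_r]=0$ and $E[g|\cF_r]=0$. Hence $fg$ is orthogonal to $L^2(\cG_r)$ and to $L^2(\cF_r)$, and so to every additive functional. Constants are additive. So are the elements of $\cA$, because the increments of $W$ after any time $t$ are $\cG_t$-measurable.

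(b) By (a) with $r=s_j$, each $c_j$ is centered and orthogonal to $\cA$. Conversely, let $F=\int Z\cdot\dd W$ be orthogonal to every $c_j$. We must show that $F\in\cA$.

Fix rational $s<t$ and one of the listed past functions $f$, and put $\tilde f=f-E[f|X_s]$. The listed future functions span a dense subspace of $L^2(\cG_t)$, by uniqueness of Fourier transforms and continuity of paths. Hence $E[F\tilde f(g-E[g|X_t])]=0$ for all $g\in L^2(\cG_t)$. Taking for $g$ the coordinates of $W_{t''}-W_{t'}$, with $t\le t'<t''$, gives $\int_{t'}^{t''}E[\tilde fZ_r]\dd r=0$. There are countably many choices of $s,t,f$. So for almost every $r$, simultaneously for all rational $s<r$ and all listed $\cF_s$-measurable $f$,
\[
E[fZ_r]=E\big[E[f|X_s]Z_r\big].
\]
Fix $f$ and let $s\uparrow r$. We have $E[f|X_s]=E[f|\cG_s]$, which is a reverse martingale in $s$. Its $L^2$ norm is monotone, so it is continuous in $L^2$ outside a countable set of times. Thus for almost every $r$,
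\[
E[fZ_r]=E\big[E[f|X_r]Z_r\big]=E\big[fE[Z_r|X_r]\big]
\]
for all listed $f$ whose times precede $r$. These functions span a dense subspace of $L^2(\cF_r)$. Hence $Z_r=E[Z_r|X_r]$ for almost every $r$, and $F\in\cA$.

(c) The equality $V(F)=\Var(F)$ means that $F-PF\in\cA$, which implies that $F$ is additive. Conversely, an additive $F$ is orthogonal to every $c_j$ by the proof of (a). Then $F-PF\in\cA$ by (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
Put $S_\gamma=\int_0^T\gamma(t,X_t)\cdot\dd W_t$. By Girsanov's theorem, $P^{\epsilon\gamma}\in\cP$ and
\[
\frac{\dd P^{\epsilon\gamma}}{\dd P}=\exp\Big(\epsilon S_\gamma-\frac{\epsilon^2}2\int_0^T|\gamma(t,X_t)|^2\dd t\Big).
\]
As $\gamma$ is bounded, this density and its square root are continuously differentiable in $\epsilon$ as elements of $L^2(P)$. So the submodel is differentiable in quadratic mean with score $S_\gamma$, and
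\[
\frac{\dd}{\dd\epsilon}P^{\epsilon\gamma}F\Big|_{\epsilon=0}=E[FS_\gamma]=E[\Pi F\,S_\gamma].
\]
The scores form a dense linear subspace of $\cA$, so $\Pi F$ is the efficient influence function.

We now apply the local asymptotic minimax theorem \citep[Theorem 25.21]{vdv}. For a linear tangent set and a subconvex loss, it bounds the local minimax risk from below by the risk of a centered Gaussian variable with the variance of the efficient influence function. Randomization is covered by appending an independent uniform variable to each path. This proves the inequality. If the stated expansion holds, Le Cam's third lemma shows that $\sqrt H(\hat\psi_H-P^{\gamma/\sqrt H}F)$ converges to $\mathcal N(0,V(F))$ under each $P^{\gamma/\sqrt H}$. This gives equality.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Throughout this appendix $H$ is large, and all terms $H^{o(1)}$ are uniform over $\cP_\Lambda$. We have $m\to\infty$ and $m\le\sqrt{\log H}$. Hence $4^m$, $1/\omega$ and the number $M$ of cells are all $H^{o(1)}$. Also $n_0=H^{1-o(1)}$ and $n/H\to1$.

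Put $\delta=T/(6m^2)$, so that $\Delta_H\le\delta$. For each index $j$ used by Algorithm~\ref{alg:cal}, the spacing before rounding is at least $2\delta$. Consecutive members of $s_j<r_1<\dots<r_{2m}<t_j$ are therefore at least $\delta$ apart.

Apply \eqref{eq:ks} with $R=\sqrt d\log H$. If $u'-u\ge\delta$ and $\|v\|_\infty\le1$, the oscillation of $P_{u,u'}v$ on each cell in $K$ is at most
\[
C\big((\log H)^2H^{-1/(d\sqrt m)}\big)^\alpha\ \le\ \kappa:=H^{-\alpha/(2d\sqrt m)} .
\]
Let $\pi=\sup_tP(X_t\notin K)$. Call a quantity \emph{negligible} if it is $O(H^{-a})$ for every $a$. Then $\kappa^m$ is negligible, and so is $\pi$ by \eqref{eq:tail}. We also have $\kappa\le\exp(-\frac{\alpha}{2d}(\log H)^{3/4})$.

Let $\sE_u$ denote conditional expectation given the cell of $X_u$. It is an orthogonal projection in $L^2(P)$ and a contraction in $L^1$ and $L^\infty$.

\subsection{The Effect of a Sweep}

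\begin{lemma}\label{lem:sweep}
Let $u_1<\dots<u_{m+1}$ be at least $\delta$ apart. Let $h_{m+1}$ be $\cG_{u_{m+1}}$-measurable with $|h_{m+1}|\le1$, and set $h_k=(I-\sE_{u_k})h_{k+1}$. Then for $1\le k\le m$,
\[
\big\|E[h_k|\cF_{u_k}]\big\|_1\le\kappa^{m+1-k}+2^{m+1}\pi .
\]
\end{lemma}

\begin{proof}
Each $h_k$ is $\cG_{u_k}$-measurable, so $E[h_k|\cF_{u_k}]=w_k(X_{u_k})$ for some function $w_k$. Let $\sE_{u_k}$ act on functions on $\mR^d$ by averaging over each cell with respect to the law of $X_{u_k}$. On a cell of probability zero, use the value at a fixed point of the cell. Put $U_k=(I-\sE_{u_k})P_{u_k,u_{k+1}}$. The tower property gives $w_k=U_kw_{k+1}$.

Write $w_k=a_k+b_k$, where $a_{m+1}=w_{m+1}$, $b_{m+1}=0$ and
\[
a_k=1_KU_ka_{k+1},\qquad b_k=1_{K^c}U_ka_{k+1}+U_kb_{k+1}.
\]
The oscillation bound gives $\|a_k\|_\infty\le\kappa\|a_{k+1}\|_\infty$, so $\|a_k\|_\infty\le\kappa^{m+1-k}\le1$. Next,
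\[
\|b_k(X_{u_k})\|_1\le2\pi+2\|b_{k+1}(X_{u_{k+1}})\|_1 ,
\]
so $\|b_k(X_{u_k})\|_1\le2^{m+1}\pi$.
\end{proof}

\subsection{The Control Variates}

\begin{lemma}\label{lem:cv}
For each index $j$ used by Algorithm~\ref{alg:cal}, there is a functional $c_j^\circ$, depending on $H$ but not on the data, with the following properties. The bounds are uniform in $j$.
\begin{enumerate}
\item[(i)] $|c_j^\circ|\le4^{m+1}$, $Pc_j^\circ=0$, and $c_j^\circ$ is orthogonal to $\cA$.
\item[(ii)] $\mE\|\hat c_j-c_j^\circ\|_2^2\le H^{-1+o(1)}$.
\item[(iii)] $\mE|P\hat c_j|\le H^{-1+o(1)}$.
\item[(iv)] For fixed $j$ and $P$, $c_j^\circ\to c_j$ in $L^2(P)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index $j$, write $f_H,g_H$ for the rounded versions of $f,g$, and put $r=r_{m+1}$. Define the population sweeps
\[
f^*=(I-\sE_{r_m})\cdots(I-\sE_{r_1})f_H,\qquad g^*=(I-\sE_{r_{m+1}})\cdots(I-\sE_{r_{2m}})g_H ,
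\]
and set
\[
f^\circ=f^*-E[f^*|X_r],\qquad g^\circ=g^*-E[g^*|X_r],\qquad c^\circ=f^\circ g^\circ .
\]
Here $f^*$ is $\cF_r$-measurable, $g^*$ is $\cG_r$-measurable, and both are bounded by $2^m$. So (i) follows from Proposition~\ref{prop:dec}(a).

\emph{Step 1: the sweeps are almost centered.} Lemma~\ref{lem:sweep} with the times $r_{m+1},\dots,r_{2m},t$ shows that $\|E[g^*|X_r]\|_1$ is negligible. For $f^*$ we use duality. If $|v|\le1$, then
\[
E[f^*v(X_r)]=E\big[f_H\,(I-\sE_{r_1})\cdots(I-\sE_{r_m})v(X_r)\big].
\]
The function $f_H$ is $\cF_{r_1}$-measurable and bounded by $1$. By Lemma~\ref{lem:sweep} with the times $r_1,\dots,r_{m+1}$, the right side is at most $\kappa^m+2^{m+1}\pi$. So $\|E[f^*|X_r]\|_1$ is negligible too. Both conditional means are bounded by $2^m$. Therefore $\|f^*-f^\circ\|_2$ and $\|g^*-g^\circ\|_2$ are negligible.

\emph{Step 2: estimation error.} Let $h$ be bounded and independent of block $k$. A cell of probability $q>0$ receives $N\sim\mathrm{Bin}(n_0,q)$ paths of that block. We have $\mE[1_{N>0}/N]\le2/(n_0q)$ and $\Pr(N=0)\le1/(n_0q)$. Given $N>0$, the cell average is unbiased with variance at most $\|h\|_\infty^2/N$. Summing over cells with weights $q$ gives
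\[
\mE\|(\hat\sE_k-\sE_{r_k})h\|_2^2\le3\|h\|_\infty^2M/n_0 .
\]
Let $\hat f_{(k)}$ and $f_{(k)}$ be the empirical and population sweeps after $k$ steps. Then
\[
\hat f_{(k)}-f_{(k)}=(I-\sE_{r_k})(\hat f_{(k-1)}-f_{(k-1)})+(\sE_{r_k}-\hat\sE_k)\hat f_{(k-1)} .
\]
Here $\hat f_{(k-1)}$ is bounded by $2^{k-1}$ and independent of block $k$. Hence $(\mE\|\hat f-f^*\|_2^2)^{1/2}\le2^m\sqrt{3M/n_0}$. The same argument applies to $\hat g$. With Step 1,
\begin{equation}\label{eq:fg}
\mE\|\hat f-f^\circ\|_2^2+\mE\|\hat g-g^\circ\|_2^2\le H^{-1+o(1)} .
\end{equation}
All four factors are bounded by $2^{m+1}$, so (ii) follows.

\emph{Step 3: bias.} For fixed pilot data, $\hat f$ is $\cF_r$-measurable and $\hat g$ is $\cG_r$-measurable. Since $E[f^\circ|\cG_r]=E[g^\circ|\cF_r]=0$,
\[
P\hat c=P\big[(\hat f-f^\circ)(\hat g-g^\circ)\big].
\]
The Cauchy--Schwarz inequality and \eqref{eq:fg} give (iii).

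\emph{Step 4: the limit.} We have $\sE_u\tilde f=0$ for all $u\ge s$, and each $I-\sE_u$ is a contraction in $L^2$. Writing $v(X_s)=E[f|X_s]=f-\tilde f$, we get
\[
\|f^*-\tilde f\|_2\le\|f_H-f\|_2+\|(I-\sE_{r_1})v(X_s)\|_2 .
\]
The first term tends to zero by continuity of paths. For the second, approximate $v$ in mean square by a bounded continuous function $v'$. Then $\|(I-\sE_{r_1})v'(X_s)\|_2$ is at most the $L^2$ distance from $v'(X_s)$ to the value of $v'$ at a fixed point of the cell of $X_{r_1}$. This tends to zero, because $r_1\to s$, the cubes shrink and $K$ exhausts $\mR^d$. So $f^*\to\tilde f$ in $L^2$.

In the same way, $g':=(I-\sE_{r_{2m}})g_H$ converges to $\tilde g$ in $L^2$, and $|g'|\le2$. In the notation of Lemma~\ref{lem:sweep} for the backward sweep, $g'-g^*=\sum_{k<m}\sE_{u_k}h_{k+1}$. The lemma therefore gives $\|g'-g^*\|_1\le m(\kappa+2^{m+1}\pi)$. Since $|g'-g^*|\le2^{m+1}$ and $\kappa\le\exp(-\frac\alpha{2d}(\log H)^{3/4})$, it follows that $2^m\|g'-g^*\|_2\to0$. Thus every term on the right of
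\[
f^*g^*-\tilde f\tilde g=f^*(g^*-g')+(f^*-\tilde f)g'+\tilde f(g'-\tilde g)
\]
tends to zero in $L^2$. By Step 1, $c^\circ-f^*g^*\to0$ in $L^2$. This proves (iv).
\end{proof}

\subsection{Completion of the Proof}

We may assume that all functionals have mean zero. Let $P_n$ be the empirical measure of the main sample and $c^\circ$ the vector of the $c^\circ_j$. Its dimension is at most $m$. Define
\[
\Sigma=P[c^\circ c^{\circ\top}],\qquad\beta=(\Sigma+I/m)^{-1}P[c^\circ F],\qquad R_HF=F-\beta^\top c^\circ .
\]
Note that $|\beta|\le H^{o(1)}\|F\|_2$. We first show that
\begin{equation}\label{eq:lin}
\mE\big|\Pc F-P_n(R_HF)\big|\le H^{-1+o(1)}\|F\|_2 .
\end{equation}

Let $\mathcal E=\{|\bar c|\le\omega\}$ and $\hat\beta=(\hat\Sigma+I/m)^{-1}(P_n[\hat cF]-\bar c\,P_nF)$. By construction, $\Pc F=P_nF-1_{\mathcal E}\bar c^\top\hat\beta$. Therefore
\begin{equation}\label{eq:three}
P_n(R_HF)-\Pc F=1_{\mathcal E}\,\bar c^\top(\hat\beta-\beta)-1_{\mathcal E^c}\,\bar c^\top\beta+\beta^\top(\bar c-P_nc^\circ).
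\end{equation}
Condition on the pilot data, and use Lemma~\ref{lem:cv}(i)--(ii) and the bound $|\hat c_j|\le4^m$. This shows that $\bar c$ and $\hat\Sigma-\Sigma$ have root mean square at most $H^{-1/2+o(1)}$. Likewise $P_n[\hat cF]-P[c^\circ F]$ and $\bar c\,P_nF$ have root mean square at most $H^{-1/2+o(1)}\|F\|_2$. Now
\[
\hat\beta-\beta=(\hat\Sigma+I/m)^{-1}\big\{P_n[\hat cF]-P[c^\circ F]-\bar c\,P_nF-(\hat\Sigma-\Sigma)\beta\big\},
\]
and the inverse has norm at most $m$. So $\hat\beta-\beta$ also has root mean square at most $H^{-1/2+o(1)}\|F\|_2$.

The first term of \eqref{eq:three} thus satisfies the bound in \eqref{eq:lin}, by Cauchy--Schwarz. So does the second, which is at most $|\beta||\bar c|^2/\omega$ in absolute value. For the third, write
\[
\bar c-P_nc^\circ=(P_n-P)(\hat c-c^\circ)+P\hat c .
\]
By Lemma~\ref{lem:cv}(ii)--(iii), both summands have expected norm at most $H^{-1+o(1)}$. This proves \eqref{eq:lin}. Since $P(R_HF)=0$, part (b) follows.

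For part (a), note that $\beta$ minimizes $\|F-b^\top c^\circ\|_2^2+|b|^2/m$ over $b$. Hence $R_H$ is a linear contraction of $L_0^2(P)$. By Lemma~\ref{lem:cv}(i), it is the identity on $\cA$. Given $\epsilon>0$, Proposition~\ref{prop:dec}(b) provides a finite sum with $\|\Pi^\perp F-\sum_jb_jc_j\|_2<\epsilon$. For large $H$ the algorithm uses all the indices in this sum. Using $b$ as a competitor and applying Lemma~\ref{lem:cv}(iv) gives $\limsup_H\|R_H\Pi^\perp F\|_2\le\epsilon$. Consequently
\[
R_HF_H=\Pi F+R_H\Pi^\perp F+R_H(F_H-F)\to\Pi F\quad\text{in }L_0^2(P).
\]
It follows that $\sqrt H\,P_n(R_HF_H-\Pi F)\to0$ in mean square. So does $\sqrt H(P_n-P_H)\Pi F$, because $n/H\to1$. Together with \eqref{eq:lin} for $F_H$, this proves (a). \qed

\section{Proof of Theorem~\ref{thm:one}}

\subsection{Exactness and Novelty}

Each swap is an involution, because it leaves its own meeting time $\tau$ unchanged. It also preserves $P^{\otimes H}$. Indeed, given all the other paths, $\tau$ is a stopping time for path $i$. By the strong Markov property, given those paths and path $i$ up to $\tau$, the continuation of path $i$ has the law of the solution started at $(\tau,X^i_\tau)$. The same holds for path $j$. So the two continuations are conditionally independent with the same law, and exchanging them does not change the joint law.

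Let $\cI_H$ be the $\sigma$-field of events that are almost surely invariant under all swaps. One step of Algorithm~\ref{alg:sw} acts on $L^2(P^{\otimes H})$ as a convex combination, with positive weights, of the unitary operators given by the swaps. By strict convexity, its fixed functions are exactly the $\cI_H$-measurable ones. Hopf's ergodic theorem gives $\nu_k\Phi\to\mE[\Phi|\cI_H]$, almost surely and in $L^2$, for square-integrable $\Phi$.

Apply this to a countable convergence-determining family of bounded continuous functions. It shows that $\nu$ exists almost surely and is the regular conditional law of the data given $\cI_H$. This proves the distributional claims in (a). All transpositions are swaps, so
\[
\Ps F=\mE[F(X^1)|\cI_H]=\mE[P_HF|\cI_H].
\]
Part (b) follows by Jensen's inequality.

Now let $H\ge2$, and draw $\mathbf Y=(Y^1,\dots,Y^H)$ from $\nu$. Applying a swap to $\mathbf Y$ does not change its joint law with the training set. The difference $Y^1-Y^2$ is the sum of a continuous martingale, whose quadratic variation grows at a rate in $[2/\Lambda,2\Lambda]$, and a drift that is $O(t)$. So it vanishes on no interval. By a time change and the law of the iterated logarithm, its zeros accumulate at $0$ from the right.

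Given $k$ and $\epsilon$, we can therefore choose rationals $q_k>q_{k-1}>\dots>q_1>0$, in this order, such that with probability at least $1-\epsilon$ the two paths meet in every $[q_l,q_{l+1})$. On this event, the first paths of $\Gamma_{12}^{q_1}\mathbf Y,\dots,\Gamma_{12}^{q_k}\mathbf Y$ are distinct. To see this, take $l<l'$. Between the first meeting after $q_l$ and the time $q_{l'}$, one of the two paths follows $Y^2$ and the other follows $Y^1$. At most one of the $k$ paths can then equal $X^i$, so $k\Pr(Y^1=X^i)\le1+k\epsilon$. Hence $\Pr(Y^1=X^i)=0$, which completes (a).

\subsection{The Limit Is a Projection}

For $F\in L_0^2(P)$, write $A_HF=\Ps F$ and $B_HF(x)=H\,\mE[A_HF|X^1=x]$. Then
\begin{equation}\label{eq:B}
\langle B_HF,F'\rangle=H\,\mE[A_HF\cdot P_HF']=H\,\mE[A_HF\cdot A_HF'] .
\end{equation}
So $B_H$ is a self-adjoint operator on $L_0^2(P)$ with $0\le B_H\le I$.

The statistic $A_HF$ is symmetric in the paths. Let $v_k$ be the variance of the order-$k$ part of its Hoeffding decomposition, and put $\eta_H=\sum_{k\ge2}v_k$. The first-order part is $P_H(B_HF)$. Hence
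\begin{equation}\label{eq:eta}
H\eta_H=\langle B_HF,F\rangle-\|B_HF\|_2^2 .
\end{equation}

Take $H+1$ paths, and let $\bar A$ be the average of the $H+1$ values of $A_HF$ obtained by omitting one path. Each of these values is an $L^2$ limit of averages of $F$ over swapped paths. So each has conditional expectation $A_{H+1}F$ given $\cI_{H+1}$, and $\Var(A_{H+1}F)\le\Var(\bar A)$. A set of $k$ paths belongs to $H+1-k$ of the subsamples, so
\[
\Var(\bar A)=\sum_k\binom{H+1}{k}\Big(\frac{H+1-k}{H+1}\Big)^2\frac{v_k}{\binom Hk}=\sum_k\frac{H+1-k}{H+1}\,v_k .
\]
It follows that
\[
\langle B_{H+1}F,F\rangle\le\langle B_HF,F\rangle-\eta_H .
\]
Thus the operators $B_H$ decrease and converge strongly to some $B$, and $\sum_H\eta_H<\infty$. By \eqref{eq:eta}, $H\eta_H$ converges to $\langle(B-B^2)F,F\rangle$. Summability forces this limit to be zero. So $B$ is an orthogonal projection, and
\begin{equation}\label{eq:ABlim}
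H\,\mE\big(A_HF-P_H(BF)\big)^2=H\eta_H+\|B_HF-BF\|_2^2\to0 .
\end{equation}

\subsection{Identification of the Projection}

The generator does not depend on $P$ and is exact under every $P^{\epsilon\gamma}$. For bounded $F$, differentiate the identity $\mE_{P^{\epsilon\gamma}}\Ps F=P^{\epsilon\gamma}F$ at $\epsilon=0$. This gives $\langle B_HF,S_\gamma\rangle=\langle F,S_\gamma\rangle$. By density, $B_H$ is the identity on $\cA$. For $F\in\cA$, the variable $P_HF$ and its conditional expectation $A_HF$ then have the same variance by \eqref{eq:B}, so they are equal.

Conversely, suppose that $\langle B_2F,F\rangle=\|F\|_2^2$. We show that $F\in\cA$. The hypothesis says that $P_2F$ is $\cI_2$-measurable. Fix rationals $0<s<t<T$, and let $(Y^1,Y^2)=\Gamma_{12}^s(X^1,X^2)$ with meeting time $\tau$. Then
\[
F(X^1)+F(X^2)=F(Y^1)+F(Y^2)\quad\text{almost surely.}
\]
Both pairs have law $P^{\otimes2}$, and their restrictions to $[0,t]$ generate the same $\sigma$-field. Subtracting conditional expectations given this $\sigma$-field, we obtain
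\[
D(X^1)+D(X^2)=D(Y^1)+D(Y^2),\qquad\text{where }D=F-E[F|\cF_t].
\]
On the event $\{\tau\le t\}$, the $\sigma$-field generated by $(X^1|_{[0,t]},X^2)$ coincides with the one generated by $(Y^2|_{[0,t]},Y^1)$. The event belongs to both. Conditioning on this $\sigma$-field removes $D(X^1)$ and $D(Y^2)$, and leaves
\[
D(X^2)1_{\{\tau\le t\}}=D(Y^1)1_{\{\tau\le t\}} .
\]
Both $\tau$ and $Y^1$ depend on $X^2$ only through its restriction to $[s,T]$. Integrating out $X^1$ gives $D\varpi=\psi$, where $\psi$ and $\varpi(y)=\Pr(\tau\le t\,|\,X^2=y)$ are $\cG_s$-measurable.

Moreover, $\varpi(y)\ge P(X_s<y_s,\ X_t>y_t)>0$. Positivity follows from the support theorem \citep[Theorem I.8.5]{bass}: a uniformly elliptic It\^o process with locally bounded coefficients stays, with positive probability, in any uniform neighborhood of a continuous path from its starting point. Hence $D$ is $\cG_s$-measurable.

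For any $j$ with $(s_j,t_j)=(s,t)$, we now have
\[
E[Fc_j]=E\big[E[F|\cF_t]\,\tilde f_j\,\tilde g_j\big]+E\big[\tilde f_j\,D\,\tilde g_j\big]=0,
\]
because $E[\tilde g_j|\cF_t]=0$ and $E[\tilde f_j|\cG_s]=0$. By Proposition~\ref{prop:dec}(b), $F\in\cA$.

Since $B\le B_2\le I$, the range of $B$ is exactly $\cA$, so $B=\Pi$. Part (c) follows from \eqref{eq:B}, \eqref{eq:ABlim} and the monotonicity of $B_H$. If $F\notin\cA$, then $\langle B_HF,F\rangle\le\langle B_2F,F\rangle<\|F\|_2^2$ for all $H\ge2$. With Proposition~\ref{prop:dec}(c), this proves (d). \qed

\section{Proof of Theorem~\ref{thm:two}}

Suppose that $\mu=0$ and $\sigma\in[1,2]$ is scalar. Then the first two coordinates of $X^i-X^j$ form a planar Brownian motion run by a strictly increasing clock. Hence the training paths almost surely do not meet during $(0,T]$.

\emph{Proof of (a).} Let $O_1,O_2,\dots$ enumerate the open balls in $\mR^{1+d}$ with rational centers and radii. Choose smooth $\phi_k\ge0$, positive exactly on $O_k$, whose derivatives of orders $0,\dots,k$ are bounded by $2^{-k}$. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[0,1]$, and put $\sigma_\xi=1+\sum_k\xi_k\phi_k$.

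Let $\mathcal S_\xi$ be the set of paths $y$ whose first coordinate has dyadic quadratic variation on $[0,T]$ equal to $\int_0^T\sigma_\xi^2(t,y_t)\dd t$. This set has probability one under the law with coefficient $\sigma_\xi$. Construct the training paths as strong solutions driven by Brownian motions independent of $\xi$. Draw $Y$ from $\hat Q_H$ with further independent randomness.

Let $\mathcal E_k$ be the event that no training path has a graph meeting the closure of $O_k$. By pathwise uniqueness up to the hitting time, on $\mathcal E_k$ the training paths are unchanged if $\xi_k$ is replaced by $0$. So on $\mathcal E_k$, $Y$ equals a path $Y'$ that does not depend on $\xi_k$. If the graph of $Y'$ meets $O_k$, then $\int_0^T\sigma_\xi^2(t,Y'_t)\dd t$ is strictly increasing in $\xi_k$. In that case $Y'\in\mathcal S_\xi$ for at most one value of $\xi_k$. Therefore
\[
\Pr\big(\mathcal E_k,\ \text{the graph of $Y$ meets }O_k,\ Y\in\mathcal S_\xi\big)=0\quad\text{for every }k.
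\]
The union of the training graphs is compact, and every point outside it lies in some $O_k$ for which $\mathcal E_k$ holds. So, almost surely on $\{Y\in\mathcal S_\xi\}$, the graph of $Y$ lies in that union. The training graphs are disjoint over $(0,T]$, so connectedness forces $Y$ to be a training path. By Fubini's theorem, almost every $\xi$ has the required property for all $H$.

\emph{Proof of (b).} Average $\hat Q_H$ over its own randomization and over all orderings of the sample, and call the result $\bar Q_H$. For bounded $F$, the bounded symmetric statistic $\Phi=\bar Q_HF-P_HF$ has mean zero under every law in the statement.

Let $P^0$ be Wiener measure started at $x_0$. For $v\in C_c^\infty([0,T]\times\mR^d)$, put $h(t,x)=E^0[\exp\int_t^Tv(u,X_u)\dd u\,|\,X_t=x]$. The drift $\nabla\log h$ is smooth, bounded and Lipschitz. By the Feynman--Kac and Girsanov formulas, the corresponding law has density proportional to $\exp\int_0^Tv(t,X_t)\dd t$ with respect to $P^0$. Hence
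\[
\mE_{P^0}\Big[\Phi\exp\Big(\sum_{i=1}^H\int_0^Tv(t,X^i_t)\dd t\Big)\Big]=0\quad\text{for all }v .
\]
These exponentials are bounded and closed under multiplication. By the monotone class theorem, $\mE_{P^0}[\Phi|\mathcal U]=0$, where $\mathcal U$ is the countably generated $\sigma$-field that they generate.

The $\sigma$-field $\mathcal U$ determines the union of the graphs of the paths. When the paths do not meet during $(0,T]$, this union determines the unordered sample. So, on a Borel set of full measure, $\Phi$ is constant on the atoms of $\mathcal U$. By Blackwell's theorem, $\Phi$ is almost surely equal to a $\mathcal U$-measurable function. Hence $\Phi=0$ almost surely.

Using countably many $F$, we get $\bar Q_H=P_H$ almost surely under $P^0$, and so under every equivalent law. In particular, $\hat Q_H$ is carried by the training paths. Finally, $\bar Q_HF$ is the conditional expectation of $\hat Q_HF$ given the unordered sample, so $\Var(\hat Q_HF)\ge\Var(P_HF)$. \qed

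\section{Proofs of Theorem~\ref{thm:dec} and Proposition~\ref{prop:mv}}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
Put $Q_H=(1-p)P_H+p\hat P_H$. By Theorems~\ref{thm:main} and~\ref{thm:one}, for every $F\in L^2(P)$,
\begin{equation}\label{eq:mix}
Q_HF-PF=P_H\big[\Pi F+(1-p)\Pi^\perp F\big]+o_P(H^{-1/2}).
\end{equation}
By continuity in $\theta$ and compactness, $\{\ell_\theta\}$ can be covered by finitely many brackets of arbitrarily small $L^1(P)$ size with endpoints in $L^2(P)$. The same holds for each entry of $\nabla^2\ell_\theta$. Since $Q_H$ is a positive measure, \eqref{eq:mix} for the endpoints gives uniform convergence in probability of $Q_H\ell_\theta$ and $Q_H\nabla^2\ell_\theta$. Thus $\hat\theta_p\to\theta^*$ in probability. Expanding the first-order condition and using $PG=0$ gives
\[
\hat\theta_p-\theta^*=-J^{-1}P_H\big[\Pi G+(1-p)\Pi^\perp G\big]+o_P(H^{-1/2}).
\]
The two terms in brackets are uncorrelated. The central limit theorem and a second-order expansion of $L$ give the limit law.

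For the last claim, note that $P^{\epsilon\gamma}\ell_\theta\to L(\theta)$ uniformly as $\epsilon\to0$. Also, $(\epsilon,\theta)\mapsto P^{\epsilon\gamma}\nabla\ell_\theta$ is continuously differentiable. By the implicit function theorem, the minimizer under $P^{\epsilon\gamma}$ has derivative $-J^{-1}E[GS_\gamma]$ at $\epsilon=0$. The efficient influence function for $\theta^*$ is therefore $-J^{-1}\Pi G$, which is the influence function of $\hat\theta_1$. The proof of Proposition~\ref{prop:low} now applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mv}]
Let $U_t=\int_0^te\,\dd W$, which is a Brownian motion. Put $\lambda=2\rho$ and $\xi_t=\exp(-\lambda U_t-\lambda^2t/2)$. Direct calculation gives $L(\theta)=\exp(T(\theta-\rho)^2-\rho^2T)$, and Assumption~\ref{ass:loss} holds with
\[
J=2TL(\rho),\qquad G=-2L(\rho)N,\qquad N=(U_T+\lambda T)\xi_T .
\]
By Theorem~\ref{thm:dec}, the limit has the stated form with $v_{\rm real}=\Var(N)/T$ and $v_{\rm syn}=V(N)/T$.

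By It\^o's formula, the integrand of $N$ in \eqref{eq:rep} is
\[
Z_t=e(t)\,\xi_t\big(1-\lambda(U_t+\lambda t)\big)=e(t)\,\partial_\lambda(\lambda\xi_t).
\]
The variable $\bar U_t=E[U_t|X_t]=\bar e_tW_t/t$ is centered Gaussian with variance $s_t=\bar e_t^{\,2}/t$. Moreover, $E[\xi_t|X_t]=\exp(-\lambda\bar U_t-\lambda^2s_t/2)$ for every $\lambda$. So $E[Z_t|X_t]$ has the same form as $Z_t$, with $(U_t,t)$ replaced by $(\bar U_t,s_t)$. For $U\sim\mathcal N(0,s)$, exponential tilting gives
\[
E\Big[\exp(-2\lambda U-\lambda^2s)\big(1-\lambda(U+\lambda s)\big)^2\Big]=\exp(\lambda^2s)\big[(1+\lambda^2s)^2+\lambda^2s\big]=\varphi(\lambda^2s).
\]
Hence
\[
V(N)=\int_0^T\varphi(\lambda^2s_t)\dd t,\qquad \Var(N)=\int_0^T\varphi(\lambda^2t)\dd t=T(1+\lambda^2T)\exp(\lambda^2T).
\]
For the alternating pattern, $|\bar e_t|\le\min\{t,1\}$, so $s_t\le\min\{t,1/t\}\le1$. Since $\varphi$ is increasing on $[0,\infty)$ and $\varphi(0)=1$, both remaining claims follow.
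\end{proof}

\end{document}
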